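\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Lp}[1]{\mathbb{L}_{#1}}
\newcommand{\four}{\mathcal{F}}
\newcommand{\trig}{\mathcal{T}}
\newcommand{\trigb}{\mathcal{T}^{\circledast}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\cut}{\mathcal{L}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

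\begin{document}
\title{Fourier estimation of spot volatility: The exact growth regime for almost sure uniform convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Malliavin--Mancino estimator of spot volatility depends on the length $N$ of a Bohr convolution and on the order $M$ of a Fej\'er sum. For each $h\in(2,\infty]$ we find all sequences $M=M_N$ for which its stochastic error tends to zero, almost surely and uniformly in time, whenever the diffusion coefficient has paths in $L^h$. The necessary and sufficient condition is $M_N=O(N^{1-2/h})$ for $2<h<4$, $M_N=O(N^{h/(h+4)})$ for $4<h<\infty$, and $M_N=o(N/\log N)$ for $h=\infty$. For $h=4$ it is a series test with borderline $\sqrt{N/\log\log N}$. No moments are assumed. The earlier sufficient condition of Espinosa Gonz\'alez and Trevi\~no-Aguilar requires a moment of order $h>8$ and $M_N=O(N^r)$ with $r<1/2$.

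We obtain the same exponents under discrete observation. When jumps of finite variation are added, the unmodified estimator still recovers the volatility at almost every time.
\end{abstract}

\section{Introduction}
This paper concerns the pathwise reconstruction of the spot volatility $v=\sigma^2$ of a process $dH=\sigma\,dW$ by the method of Malliavin and Mancino \cite{MM02,MM09}. The method estimates the Fourier coefficients of $v$ by a Bohr convolution of length $N$ and inserts them in a Fej\'er sum of order $M$. The resulting polynomial $\trigb_{N,M}$ should stay close to the Fej\'er sum $\trig_M[v]$ formed with the true coefficients. Our objective is to decide how fast $M$ may grow if we require
\begin{equation}\label{eq:goal}
\lim_{N\to\infty}\ \sup_{t\in[-\pi,\pi]}\bigl|\trigb_{N,M_N}(t)-\trig_{M_N}[v](t)\bigr|=0\quad\text{a.s.}
\end{equation}

The closest earlier result is the main theorem of Espinosa Gonz\'alez and Trevi\~no-Aguilar \cite[Theorem 7]{ET}. For $\sigma$ with continuous paths and $\E\int|\sigma_t|^h dt<\infty$, they prove \eqref{eq:goal} when $M_N=O(N^r)$, under conditions on the exponents that force $h>8$ and $r<1/2$. Chen \cite[Corollary 2]{Chen} gives uniform convergence in probability for locally bounded volatility and $M=o(\sqrt N)$. Central limit theorems at a fixed time are proved in \cite{MR,MMT}.

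We assume only that the paths of $\sigma$ lie in $L^h$ for some $h>2$. Our main result, Theorem~\ref{thm:main}, says that \eqref{eq:goal} holds for all such $\sigma$ if and only if
\[
\begin{array}{ll}
M_N=O(N^{1-2/h}), & \text{when } 2<h<4,\\[2pt]
(M_N)\text{ passes the series test \eqref{eq:test}}, & \text{when } h=4,\\[2pt]
M_N=O(N^{h/(h+4)}), & \text{when } 4<h<\infty,\\[2pt]
M_N=o(N/\log N), & \text{when } h=\infty.
\end{array}
\]
The sequence $(M_N)$ is arbitrary. The borderline of the test is $\sqrt{N/\log\log N}$. Continuous paths are bounded, so in the model of \cite{ET} the last line applies and no moment condition is needed. That line is the counterpart of the bandwidth condition for kernel density estimators; see \cite{EM}.

We take the martingale representation of the error from \cite{MM09,ET}, and the combination of H\"older and Burkholder--Davis--Gundy inequalities from \cite{ET}. To reach the exact regime we estimate the error in the time domain, where the Fej\'er kernel localizes it. We also treat all $N$ in a dyadic block together, and truncate $\sigma$ at levels depending on the block, as in the classical proofs of the Marcinkiewicz--Zygmund and Hartman--Wintner laws. The bounded case uses the method of mixtures \cite{PKL}. Necessity rests on an elementary case of Sudakov minoration for Gaussian chaos, a principle due to Talagrand \cite{Tal}.

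Sections~\ref{sec:model}--\ref{sec:coeff} contain the model, the tools we quote, and the estimator. The main theorem is proved in Section~\ref{sec:cont}. Section~\ref{sec:disc} deals with discrete observation and Section~\ref{sec:jumps} with drift and jumps. Four auxiliary lemmas are proved in the appendices.

\section{The model}\label{sec:model}
Let $W$ be a Brownian motion, indexed by $[-\pi,\pi]$, on a filtered probability space with the usual conditions. The log-price and its spot volatility are
\[
H_t=H_{-\pi}+\int_{-\pi}^t\sigma_s\,dW_s,\qquad v_t=\sigma_t^2,
\]
with $\sigma$ progressively measurable. We write $\|\cdot\|_a$ for the norm of $L^a([-\pi,\pi],dt)$ and $\|\cdot\|_{\Lp p}$ for that of $L^p(\Pb)$. Thus $\|\sigma\|_a$ is a random variable.

\begin{assumption}\label{ass}
For a given $h\in(2,\infty]$, we have $\|\sigma\|_h<\infty$ a.s.
\end{assumption}

Throughout, $b\in[2,\infty)$ is defined by $1/b+1/h=1/2$.

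\begin{remark}\label{rem:loc}
In proving almost sure convergence we may suppose that $\|\sigma\|_h\le1$. Indeed, fix $x>0$. If $h<\infty$, set $\sigma$ equal to zero after $\int_{-\pi}^t|\sigma_s|^hds$ reaches $x^h$. If $h=\infty$, replace it by $\sigma1_{\{|\sigma|\le x\}}$. Stochastic integrals are a.s.\ unchanged on $\{\|\sigma\|_h<x\}$. Now divide by $x$, and let $x$ range over the positive rationals.
\end{remark}

\section{Preliminaries}\label{sec:prelim}
The letters $C,c$ denote positive constants that may depend on fixed parameters, but not on the frequencies. We put $x^\pm=\max(\pm x,0)$ and $f*g(t)=\int_{-\pi}^\pi f(t-s)g(s)ds$. Let $|x|_\circ$ be the distance from $x$ to $2\pi\mathbb Z$. For $L\ge1$ the weight $w_L(x)=(1+L|x|_\circ)^{-1}$ satisfies
\begin{equation}\label{eq:w}
w_L(x)w_L(y)\le w_L(x+y),\qquad \|w_L\|_a\le CL^{-1/a}\ \ (a>1),\qquad \|w_L\|_1\le \frac{C\log(2L)}{L}.
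\end{equation}

For an interval $I$ of nonnegative integers, let $|I|$ be its cardinality and $D_I(x)=\sum_{|l|\in I}e^{\imath lx}$. The Dirichlet kernel, its rescaled version and the Fej\'er kernel are
\[
D_N=D_{\{0,\dots,N\}},\qquad \tilde D_N=\frac{D_N}{2N+1},\qquad
F_M(x)=\sum_{|q|\le M}\Bigl(1-\frac{|q|}M\Bigr)e^{\imath qx}=\frac{\sin^2(Mx/2)}{M\sin^2(x/2)}.
\]
The coefficients of $F_M$ add up to $M$. Bounding these sums termwise near the origin, and using their closed forms elsewhere, gives
\begin{equation}\label{eq:ker}
|D_I|\le C|I|\,w_{|I|},\qquad 0\le F_M\le CMw_M^2,\qquad |F_M'|\le CM^2w_M^2 .
\end{equation}
Since $\cos1>1/2$, we also have
\begin{equation}\label{eq:kerlow}
F_M(x)\ge M/2\ \text{ for }|x|\le1/M,\qquad \tilde D_N(x)\ge1/2\ \text{ for }|x|\le1/N.
\end{equation}
If $f$ is a trigonometric polynomial of degree at most $M$, Bernstein's inequality $\|f'\|_\infty\le M\|f\|_\infty$ shows that $|f|\ge\|f\|_\infty/2$ on an arc of length $1/M$. Hence
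\begin{equation}\label{eq:nik}
\|f\|_\infty\le2M^{1/p}\|f\|_p,\qquad \|f\|_\infty\le2\max_{1\le j\le7M}\bigl|f\bigl(\tfrac{2\pi j}{7M}\bigr)\bigr|.
\end{equation}

We quote four inequalities. The first is the Burkholder--Davis--Gundy (BDG) inequality with the constant of \cite{CK}. For a continuous local martingale $X$ starting at zero and $p\ge2$,
\begin{equation}\label{eq:bdg}
\|X_\pi\|_{\Lp p}\le2\sqrt p\,\|\langle X\rangle_\pi^{1/2}\|_{\Lp p}.
\end{equation}
By Doob's inequality, $\sup_t|X_t|$ obeys twice this bound. The second is its $L^b$-valued version \cite[Proposition 2.1 and the extension following it]{NVW}. For $1<p<\infty$ and a jointly measurable integrand $g_u(s)$ that is progressive in $u$,
\begin{equation}\label{eq:nvw}
\E\Bigl\|\int_{-\pi}^\pi g_u(\cdot)\,dW_u\Bigr\|_b^p\le C\,\E\Bigl\|\Bigl(\int_{-\pi}^\pi g_u(\cdot)^2du\Bigr)^{1/2}\Bigr\|_b^p .
\end{equation}
The third is Sudakov's minoration \cite[Theorem 3.18]{LT}. For a centered Gaussian vector $(X_1,\dots,X_n)$,
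\begin{equation}\label{eq:sud}
\E\max_i|X_i|\ge c\sqrt{\log n}\,\min_{i\ne i'}\|X_i-X_{i'}\|_{\Lp2}.
\end{equation}
The fourth is the Carbery--Wright inequality \cite[Theorem 8]{CW}. If $Y$ is a nonzero polynomial of degree at most two in a finite Gaussian vector, with values in a Banach space, then
\begin{equation}\label{eq:cw}
\Pb(\|Y\|\le x)\le C\bigl(x/\E\|Y\|\bigr)^{1/2},\qquad x>0,
\end{equation}
with an absolute constant $C$.

\section{The Fourier coefficients of volatility}\label{sec:coeff}
For $q\in\mathbb Z$ let
\[
\four[v](q)=\frac1{2\pi}\int_{-\pi}^\pi e^{-\imath qs}v_s\,ds,\qquad \four[dH](q)=\frac1{2\pi}\int_{-\pi}^\pi e^{-\imath qs}dH_s .
\]
The first of these is estimated by the truncated Bohr convolution
\[
\four^\circledast_N(q)=\frac{2\pi}{2N+1}\sum_{|l|\le N}\four[dH](l)\,\four[dH](q-l).
\]
The Fourier estimator and the polynomial with exact coefficients are
\[
\trigb_{N,M}(t)=\sum_{|q|\le M}\Bigl(1-\frac{|q|}M\Bigr)\four^\circledast_N(q)e^{\imath qt},\qquad \trig_M[v]=\frac1{2\pi}F_M*v .
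\]
We denote the errors by
\[
\mathsf R_N(q)=\four^\circledast_N(q)-\four[v](q),\qquad \err_{N,M}=\trigb_{N,M}-\trig_M[v].
\]

\section{Continuous observation of the price}\label{sec:cont}
\subsection{Representation of the error}
By a \emph{kernel} we mean a finite sum $K(s,u)=\sum_jf_j(s)g_j(u)$ of products of bounded real Borel functions. We write $\iint K\,dX\,dX'$ for $\sum_j\int f_j\,dX\int g_j\,dX'$. For a progressive process $\eta$ with $|\eta|\le|\sigma|$, define the iterated It\^o integral
\[
\II(K;\eta)=\int_{-\pi}^\pi\Bigl(\int_{-\pi}^sK(s,u)\eta_u\,dW_u\Bigr)\sigma_s\,dW_s .
\]
It is linear in $\eta$ and in $K$, and we extend it linearly to complex $K$. Our truncations will act only on $\eta$. Put
\[
K_t^{N,M}(s,u)=\frac1{4\pi}\bigl(F_M(t-s)+F_M(t-u)\bigr)\tilde D_N(s-u).
\]
The following representation is that of \cite{MM09,ET}.

\begin{lemma}\label{lem:rep}
We have $\trigb_{N,M}(t)=\iint K_t^{N,M}dH\,dH$, and
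\[
\mathsf R_N(q)=\frac1{2\pi}\II\bigl((e^{-\imath qs}+e^{-\imath qu})\tilde D_N(s-u);\sigma\bigr),\qquad \err_{N,M}(t)=2\,\II(K_t^{N,M};\sigma).
\]
\end{lemma}
\begin{proof}
By definition, $\four_N^\circledast(q)=\frac1{2\pi}\iint e^{-\imath qu}\tilde D_N(s-u)\,dH\,dH$. Symmetrize in $(s,u)$. For symmetric $K$, It\^o's product formula gives $\iint K\,dH\,dH=2\II(K;\sigma)+\int K(s,s)v_sds$. Finally, sum over $q$.
\end{proof}

A family of kernels $(K_t)$ is of \emph{type $(L,M)$} if it is a trigonometric polynomial in $t$ of degree at most $M$ and
\[
|K_t(s,u)|\le CM\bigl(w_M^2(t-s)+w_M^2(t-u)\bigr)w_L(s-u)
\]
with an absolute constant $C$. By \eqref{eq:ker}, $(K_t^{N,M})$ is of type $(N,M)$.

\subsection{Three key estimates}
The first estimate determines the power laws.

\begin{proposition}\label{prop:moment}
Let $2<h<\infty$ and $\|\sigma\|_h\le1$. Take $2\le a<\infty$ and $a\vee b\le p<\infty$, and put $\kappa=1/a-1/b$. For every family of type $(L,M)$,
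\[
\Bigl\|\sup_t|\II(K_t;\eta)|\Bigr\|_{\Lp p}\le C\,M^{1-\kappa^-}L^{\kappa^+-1/2}\,\bigl(\E\|\eta\|_a^p\bigr)^{1/p}.
\]
\end{proposition}
\begin{proof}
Let $G(t)=\|(\int K_t(\cdot,u)^2\eta_u^2\,du)^{1/2}\|_b$. Apply \eqref{eq:bdg} to the outer integral, then H\"older's inequality $\|\xi\sigma\|_2\le\|\xi\|_b$, and then \eqref{eq:nvw} with $g_u(s)=1_{\{u<s\}}K_t(s,u)\eta_u$. This gives $\E|\II(K_t;\eta)|^p\le C\,\E\,G(t)^p$. By \eqref{eq:nik}, it is enough to prove the pathwise bound
\begin{equation}\label{eq:G}
M^{1/p}\|G\|_p\le CM^{1-\kappa^-}L^{\kappa^+-1/2}\|\eta\|_a .
\end{equation}
Set $\Phi f=(w_L^2*f^2)^{1/2}$ and $\Psi_yf=(w_M^{2y}*|f|^y)^{1/y}$. Young's convolution inequality and \eqref{eq:w} yield
\begin{align*}
\|\Phi f\|_y&\le CL^{1/x-1/y-1/2}\|f\|_x &&(2\le x\le y),\\
M^{1/p}\|\Psi_yf\|_p&\le CM^{1/x-1/y}\|f\|_x &&(2\le y\le x\le p).
\end{align*}
Moreover $G\le CM(G_1+G_2)$, where $G_1=\Psi_b\Phi\eta$ and $G_2(t)=\|\Phi(w_M^2(t-\cdot)\eta)\|_b$.

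If $a\le b$, then $M^{1/p}\|G_1\|_p\le C\|\Phi\eta\|_b\le CL^{\kappa-1/2}\|\eta\|_a$. Also $G_2\le CL^{\kappa-1/2}\Psi_a\eta$, and $M^{1/p}\|\Psi_a\eta\|_p\le C\|\eta\|_a$.

If $a\ge b$, then $M^{1/p}\|G_1\|_p\le CM^\kappa\|\Phi\eta\|_a\le CM^\kappa L^{-1/2}\|\eta\|_a$. Also $G_2\le CL^{-1/2}\Psi_b\eta$, and $M^{1/p}\|\Psi_b\eta\|_p\le CM^\kappa\|\eta\|_a$. In both cases \eqref{eq:G} follows.
\end{proof}

For $h=4$ we need more. The second estimate gives a Gaussian tail, up to a term that will be summable over dyadic scales.

\begin{proposition}\label{prop:crit}
Let $\|\sigma\|_4\le1$, and let $\eta$ be bounded with $\|\eta\|_4\le\delta$ a.s., for a constant $\delta\in(0,1]$. Let $K$ be a kernel with $|K(s,u)|\le Cw_L(s-u)$, and put $Y=\sqrt L\,\II(K;\eta)$. For $\lambda>0$,
\[
\E\bigl[\bigl((|Y|-\lambda)^+\bigr)^8\bigr]\le Ce^{-c\lambda^2/\delta^2}\,\E\|\eta\|_4^4+CL^{-1/2}\,\E\|\eta\|_6^6 .
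\]
The constants do not depend on $\eta$, $\delta$, $\lambda$ or $L$.
\end{proposition}
\begin{proof}
Let $\xi_z(s)=\int_{-\pi}^{z\wedge s}K(s,u)\eta_u\,dW_u$, and let $V_z(s)$ be its bracket as a martingale in $z$. We drop the index $z$ when $z=\pi$. Since $V\le Cw_L^2*\eta^2$,
\begin{equation}\label{eq:V}
\|V\|_2^2\le CL^{-2}\|\eta\|_4^4,\qquad \|V\|_3^3\le CL^{-3}\|\eta\|_6^6 .
\end{equation}
Consider the Hermite polynomials $\He_3(x,y)=x^3-3xy$ and $\He_4(x,y)=x^4-6x^2y+3y^2$, and put
\[
U=L^2\int_{-\pi}^\pi\He_4(\xi(s),V(s))\,ds .
\]
The variable $Y$ is the terminal value of a martingale $(Y_z)$ with $\langle Y\rangle_\pi=L\|\xi\sigma\|_2^2\le L\|\xi\|_4^2$. From $(x^2-6y)^2\ge0$ we get $x^4\le2\He_4(x,y)+30y^2$. Hence, by \eqref{eq:V},
\begin{equation}\label{eq:bracket}
\langle Y\rangle_\pi\le C_1\|\eta\|_4^2+(2|U|)^{1/2}.
\end{equation}

We next estimate $U$. By It\^o's formula, $d\He_4(\xi_z(s),V_z(s))=4\He_3(\xi_z(s),V_z(s))\,d\xi_z(s)$. Furthermore $|\He_3(\xi_z(s),V_z(s))|\le\Xi(s)^3$, where $\Xi(s)=\sup_z|\xi_z(s)|+V(s)^{1/2}$. All moments are finite because $\eta$ is bounded. The It\^o isometry and Fubini's theorem give the first line below, and the inequalities of H\"older and Young give the second:
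\begin{align*}
\E U^2&=16L^4\,\E\int_{-\pi}^\pi\Bigl(\int_u^\pi\He_3(\xi_u(s),V_u(s))K(s,u)\,ds\Bigr)^2\eta_u^2\,du\\
&\le CL^4\,\E\|w_L*\Xi^3\|_4^2\le CL^4\|w_L\|_{4/3}^2\,\E\|\Xi\|_6^6 .
\end{align*}
By BDG, $\E\|\Xi\|_6^6\le C\,\E\|V\|_3^3$. So \eqref{eq:w} and \eqref{eq:V} imply
\begin{equation}\label{eq:U}
\E U^2\le CL^{4-3/2-3}\,\E\|\eta\|_6^6=CL^{-1/2}\,\E\|\eta\|_6^6 .
\end{equation}

Let $\tau=\pi\wedge\inf\{z:\langle Y\rangle_z\ge C_1\delta^2\}$. By \eqref{eq:bracket}, $\langle Y\rangle_\pi-\langle Y\rangle_\tau\le(2|U|)^{1/2}$, and therefore $\E|Y-Y_\tau|^8\le C\,\E U^2$. For $p\ge8$, \eqref{eq:bdg} gives
\[
\E\bigl[\bigl((|Y_\tau|-\lambda)^+\bigr)^8\bigr]\le\lambda^{8-p}\,\E|Y_\tau|^p\le(4p)^4\Bigl(\frac{4pC_1\delta^2}{\lambda^2}\Bigr)^{(p-8)/2}\E\langle Y\rangle_\pi^4 .
\]
Choose $p=\max\{8,\lambda^2/(4e^2C_1\delta^2)\}$. The factor in front of the last expectation is then at most $(4p)^4e^{8-p}\le Ce^{-c\lambda^2/\delta^2}$. Finally, $\E\langle Y\rangle_\pi^4\le C\,\E\|\eta\|_4^4+C\,\E U^2$ by \eqref{eq:bracket} and $\|\eta\|_4\le1$. Together with \eqref{eq:U}, this proves the claim.
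\end{proof}

The third estimate is for bounded volatility.

\begin{proposition}\label{prop:bdd}
Let $\|\sigma\|_\infty\le1$, $1\le M\le N$ and $0<x\le4N/M$. Then
\[
\Pb\Bigl(\|\err_{N,M}\|_\infty>C\sqrt{Mx/N}\Bigr)\le28Me^{-x}.
\]
\end{proposition}
\begin{proof}
Fix $t$ and put $y_l=e^{\imath lt}\four[dH](l)$, so that $y_{-l}=\bar y_l$. Two integers $l,l'$ lie together in exactly $(M-|l-l'|)^+$ of the intervals $[j,j+M)$, $j\in\mathbb Z$. Consequently
\[
\trigb_{N,M}(t)=\frac{2\pi}{(2N+1)M}\sum_{j=1-N-M}^{N}\zeta_j\,\overline{\zeta_j'},\qquad
\zeta_j=\sum_{j\le l<j+M}y_l,\qquad \zeta'_j=\sum_{\substack{j\le l<j+M\\|l|\le N}}y_l .
\]
This quantity is real, so it equals $|Z^+|^2-|Z^-|^2$, where
\[
Z^\pm=\frac12\Bigl(\frac{2\pi}{(2N+1)M}\Bigr)^{1/2}(\zeta\pm\zeta')=\int_{-\pi}^\pi f^\pm(s)\,dH_s,\qquad f^\pm_j(s)=\sum_{|l|\le2N}c^\pm_{jl}e^{\imath l(t-s)} .
\]
The same algebra, with a unit mass at $s$ in place of $dH$, gives $|f^+(s)|^2-|f^-(s)|^2=F_M(t-s)/(2\pi)$. View $Z^\pm$ as terminal values of real vector martingales, with terminal bracket matrices $V^\pm$. Then $\tr V^\pm=\int|f^\pm|^2v\,ds$, and
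\[
\err_{N,M}(t)=\bigl(|Z^+|^2-\tr V^+\bigr)-\bigl(|Z^-|^2-\tr V^-\bigr).
\]
The matrices $(c^\pm_{jl})$ have at most $3N$ rows, entries bounded by $C(NM)^{-1/2}$, and at most $M$ nonzero entries in each row and column. So their squared Hilbert--Schmidt norms are at most $C$. By Schur's test, their squared operator norms are at most $CM/N$. Parseval's identity now gives, for every complex vector $g$,
\begin{equation}\label{eq:parseval}
\sum_j\|f_j^\pm\|_2^2\le C_2,\qquad \Bigl\|\sum_jg_jf_j^\pm\Bigr\|_2^2\le C_2\frac MN|g|^2 .
\end{equation}
As $v\le1$, it follows that $\tr V^\pm\le C_2$ and $\|V^\pm\|_\op\le C_2M/N$. Lemma~\ref{lem:mix}, with $\beta=C_2M/N$ and $T=5C_2$, shows that $\Pb(|\err_{N,M}(t)|>C\sqrt{Mx/N})\le4e^{-x}$. Conclude with the second inequality in \eqref{eq:nik}.
\end{proof}

\subsection{Convergence of the coefficients}
\begin{theorem}\label{thm:coeff}
Under Assumption~\ref{ass}, for all $A,\eps>0$,
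\[
\max_{|q|\le N^A}|\mathsf R_N(q)|=O\bigl(N^{\eps-\min\{1/2,\,1-2/h\}}\bigr)\quad\text{a.s.}
\]
\end{theorem}
\begin{proof}
We may assume that $h\le4$ and $\|\sigma\|_h\le1$. By Lemma~\ref{lem:rep}, the real and imaginary parts of $\mathsf R_N(q)$ come from families of type $(N,1)$ that do not depend on $t$. Proposition~\ref{prop:moment} with $a=h$ gives $\|\mathsf R_N(q)\|_{\Lp p}\le CN^{2/h-1}$ for all $p\ge b$, uniformly in $q$. Take $p\eps>A+1$, and use Markov's inequality and the Borel--Cantelli lemma.
\end{proof}

\subsection{Uniform convergence of trigonometric polynomials}
Let $(M_N)_{N\ge1}$ be any sequence of positive integers. For $k\ge1$ and $2<h<\infty$ put
\[
m_k=\max_{2^{k-1}\le N<2^k}M_N,\qquad \mu_k=2^{-k}m_k^2,\qquad
r(h)=\begin{cases}1-2/h,&h\le4,\\ h/(h+4),&h\ge4.\end{cases}
\]

\begin{definition}
The sequence $(M_N)$ is \emph{$h$-admissible} if it satisfies the relevant condition below.
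\begin{itemize}
\item For $2<h<\infty$ with $h\ne4$: $M_N=O(N^{r(h)})$.
\item For $h=\infty$: $M_N=o(N/\log N)$.
\item For $h=4$:
\begin{equation}\label{eq:test}
M_N=O(\sqrt N)\quad\text{and}\quad\sup_{j\ge0}\sum_{2^j\le k<2^{j+1}}e^{-A/\mu_k}<\infty\ \text{ for some }A>0 .
\end{equation}
\end{itemize}
\end{definition}

If $M_N=O(\sqrt{N/\log\log N})$, then $\mu_k=O(1/\log k)$ and \eqref{eq:test} holds. If $M_N/\sqrt{N/\log\log N}\to\infty$, then for every $A$ we eventually have $e^{-A/\mu_k}\ge k^{-1/2}$, and \eqref{eq:test} fails.

\begin{theorem}\label{thm:main}
Let $2<h\le\infty$.
\begin{enumerate}
\item[(i)] If $(M_N)$ is $h$-admissible, then for every $\sigma$ satisfying Assumption~\ref{ass},
\[
\lim_{N\to\infty}\ \sup_{t\in[-\pi,\pi]}\bigl|\trigb_{N,M_N}(t)-\trig_{M_N}[v](t)\bigr|=0\quad\text{a.s.}
\]
For $h=\infty$ there is, more precisely, an absolute constant $C$ such that
\begin{equation}\label{eq:rate}
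\limsup_{N\to\infty}\ \max_{M\le N/\log N}\sqrt{\frac N{M\log N}}\ \|\err_{N,M}\|_\infty\le C\|v\|_\infty\quad\text{a.s.}
\end{equation}
\item[(ii)] If $(M_N)$ is not $h$-admissible, there is a deterministic $\sigma\in L^h$ for which the convergence in (i) has probability zero. For $h<\infty$ it can be chosen so that $\sup_N\|\err_{N,M_N}\|_\infty=\infty$ a.s. For $h=\infty$ one can take $\sigma\equiv1$, and then convergence in probability fails too.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
By Remark~\ref{rem:loc} we assume $\|\sigma\|_h\le1$. For $h=\infty$, take $x=4\log N$ in Proposition~\ref{prop:bdd}. The bounds $28MN^{-4}$ are summable over all pairs $M\le N/\log N$. The Borel--Cantelli lemma and the scaling in Remark~\ref{rem:loc} give \eqref{eq:rate}, and with it the convergence. From now on $h<\infty$.

\medskip\noindent\emph{Step 1: dyadic blocks.} Define
\[
\err_k^*[\eta]=\max_{2^{k-1}\le N<2^k}\ \sup_t\,\bigl|2\II(K_t^{N,2m_k};\eta)\bigr| .
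\]
This is subadditive in $\eta$. By Lemma~\ref{lem:comp}, $\|\err_{N,M_N}\|_\infty\le C\err_k^*[\sigma]$ for $2^{k-1}\le N<2^k$. So it suffices to prove that $\err_k^*[\sigma]\to0$ a.s.

Write $M=2m_k$. For an interval $I\subset\{0,\dots,2^k-1\}$ put
\[
S_I(t)=\frac1{2\pi}\II\bigl((F_M(t-s)+F_M(t-u))D_I(s-u);\eta\bigr).
\]
Then $S_I$ is additive in $I$, and $\err_k^*[\eta]\le2^{-k}\max_{N<2^k}\|S_{\{0,\dots,N\}}\|_\infty$. The kernels that define $S_I/|I|$ are of type $(|I|,M)$. Proposition~\ref{prop:moment}, with $p=a\vee b$, therefore verifies the hypothesis of Lemma~\ref{lem:max} with $\lambda=0$ and $\gamma=1/2+\kappa^+>1/p$. We obtain
\begin{equation}\label{eq:block}
\|\err_k^*[\eta]\|_{\Lp p}\le C\,\Theta_k\,\bigl(\E\|\eta\|_a^p\bigr)^{1/p},\qquad \Theta_k=m_k^{1-\kappa^-}2^{k(\kappa^+-1/2)} .
\end{equation}

\medskip\noindent\emph{Step 2: truncation.} Let $\Lambda_k=2^{\theta k}$ with $\theta>0$. Take either the lower part $\eta_k=\sigma1_{\{|\sigma|\le\Lambda_k\}}$ and $a>h$, or the upper part $\eta_k=\sigma1_{\{|\sigma|>\Lambda_k\}}$ and $a<h$. In both cases, summing a geometric series at each time gives
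\begin{equation}\label{eq:trunc}
\sum_k\Lambda_k^{h-a}\|\eta_k\|_a^a\le C\|\sigma\|_h^h\le C .
\end{equation}
If $\Theta_k\le C\Lambda_k^{h/a-1}$, then \eqref{eq:block}, \eqref{eq:trunc} and $p\ge a$ imply
\[
\sum_k\E\bigl[\err_k^*[\eta_k]^p\bigr]\le C\,\E\sum_k\bigl(\Lambda_k^{h-a}\|\eta_k\|_a^a\bigr)^{p/a}<\infty,
\]
and so $\err_k^*[\eta_k]\to0$ a.s. Since $m_k\le C2^{kr(h)}$, the required bound on $\Theta_k$ holds in two situations.
\begin{enumerate}
\item[(a)] $h\le4$, $a\le b$ and $\Lambda_k=2^{k/h}$. Here $\Theta_k=m_k2^{k(1/a+1/h-1)}\le C2^{k(1/a-1/h)}$.
\item[(b)] $h\ge4$, $a\ge b$ and $\Lambda_k=2^{k/(h+4)}$. Here $\Theta_k=m_k^{1/2+1/a+1/h}\Lambda_k^{-(h+4)/2}$ and $m_k\le C\Lambda_k^h$.
\end{enumerate}
If $h<4$, then $b>4$, and we use (a) with $a=4$ for the lower part and $a=2$ for the upper part. If $h>4$, then $b<4$, and we use (b) with $a=2h$ and $a=4$ respectively. This finishes the proof for $h\ne4$.

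\medskip\noindent\emph{Step 3: the case $h=4$.} Now $b=4$. Situation (b) with $a=8$ disposes of $\sigma1_{\{|\sigma|\le2^{k/8}\}}$, and (a) with $a=2$ disposes of $\sigma1_{\{|\sigma|>2^{k/4}\}}$. What remains is
\[
\eta_k=\sigma1_{\{2^{k/8}<|\sigma|\le2^{k/4}\}}.
\]
Fix $\eps>0$ and put $\lambda_k=\eps/(16\sqrt{\mu_k})$. With $A$ from \eqref{eq:test} and $c$ from Proposition~\ref{prop:crit}, choose $\delta\in(0,1]$ so small that $c\eps^2/(16\delta)^2\ge A$. Let $\tilde\eta_k$ equal $\eta_k$ until the running integral of $\eta_k^4$ reaches $\delta^4$, and zero afterwards. By dominated convergence $\|\eta_k\|_4\to0$ a.s. Hence, almost surely, $\err_k^*[\eta_k]=\err_k^*[\tilde\eta_k]$ for all large $k$. Set
\[
\beta_k=e^{-A/\mu_k}\,\E\|\eta_k\|_4^4+2^{-k/2}\,\E\|\eta_k\|_6^6 .
\]

Form $S_I$ with $\eta=\tilde\eta_k$. Expanding $F_M$ and separating real and imaginary parts, we find
\[
\|S_I\|_\infty\le|I|^{1/2}\sum_{|q|\le M}\Bigl(1-\frac{|q|}M\Bigr)\bigl(|Y_q|+|Y_q'|\bigr),
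\]
where $Y_q$ and $Y_q'$ are as in Proposition~\ref{prop:crit} with $L=|I|$. The weights add up to $M$. That proposition and Minkowski's inequality thus give
\[
\bigl\|\bigl(\|S_I\|_\infty-2M\lambda_k|I|^{1/2}\bigr)^+\bigr\|_{\Lp8}\le CM|I|^{1/2}\bigl(2^k/|I|\bigr)^{1/16}\beta_k^{1/8}.
\]
Apply Lemma~\ref{lem:max} with $p=8$ and $\gamma=7/16$, and divide by $2^k$. Since $8M\lambda_k2^{-k/2}=\eps$, the result is
\[
\E\bigl[\bigl((\err_k^*[\tilde\eta_k]-\eps)^+\bigr)^8\bigr]\le C\mu_k^4\beta_k\le C\beta_k .
\]

It remains to see that $\sum_k\beta_k<\infty$. The second term of $\beta_k$ is summable by \eqref{eq:trunc} with $\Lambda_k=2^{k/4}$ and $a=6$. For the first, note that if $2^j\le k<2^{j+1}$, then
\[
\|\eta_k\|_4^4\le\alpha_j:=\int_{-\pi}^\pi\sigma_s^4\,1_{\{2^{j-3}<\log_2|\sigma_s|\le2^{j-1}\}}\,ds,\qquad\text{and}\qquad\sum_j\alpha_j\le2 .
\]
By \eqref{eq:test}, the first terms add up to at most $C\sum_j\E\alpha_j<\infty$. Thus $\limsup_k\err_k^*[\eta_k]\le\eps$ a.s., and $\eps$ was arbitrary.
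\end{proof}

\begin{corollary}
Let $\sigma$ have continuous paths. If $M_N\to\infty$ and $M_N=o(N/\log N)$, then a.s.\ $\trigb_{N,M_N}\to v$ uniformly on compact subsets of $(-\pi,\pi)$. If the paths of $v$ are $\alpha$-H\"older with $0<\alpha<1$, and $M_N$ is of order $(N/\log N)^{1/(2\alpha+1)}$, then the uniform error on these sets is a.s.\ $O((\log N/N)^{\alpha/(2\alpha+1)})$.
\end{corollary}
\begin{proof}
On such sets $\trig_M[v]-v$ tends to zero uniformly by Fej\'er's theorem. In the H\"older case it is $O(M^{-\alpha})$ by \eqref{eq:ker}. Combine this with \eqref{eq:rate}.
\end{proof}

\begin{remark}
In \cite[Theorem 7]{ET} one has $h=p(\alpha\vee\beta)$, with $\alpha,\beta$ conjugate, and $0<r<(\frac1{2\beta}-\mathsf g)\wedge(\mathsf gp-1)$. This forces $r<1/2$ and $p>2\beta$, hence $h>2\alpha\beta\ge8$. In that range of $h$, Theorem~\ref{thm:main} allows $r=h/(h+4)>2/3$. It also covers $2<h\le8$.
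\end{remark}

\subsection{Necessity of the growth regime}
Let $O\subset[-\pi,\pi]$ be an interval, and let $K$ be the restriction of $K_t^{N,M}$ to $O\times O$, viewed as an operator on $L^2(O)$. We shall use
\begin{equation}\label{eq:norms}
\|K\|_\op\le\frac MN,\qquad\text{and}\qquad\|K\|_\HS^2\ge\frac{cM^2\ell}N\quad\text{if }[t,t+\ell]\subset O,\ \ \frac1N\le\ell\le\frac1M .
\end{equation}
The first bound holds because $F_M\le M$ and convolution with $\tilde D_N$ has norm $2\pi/(2N+1)$. The second follows from \eqref{eq:kerlow}, since the part of $[t,t+\ell]^2$ where $|s-u|\le1/N$ has area at least $\ell/N$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) for $h<\infty$]
We claim that for every $x>0$ there is $\ell\in(0,1]$ such that, for all $\alpha>0$ and all deterministic $\sigma\in L^h$,
\begin{equation}\label{eq:claim}
\sigma^2\ge\alpha\ell^{-2/h}\text{ a.e.\ on }[0,\ell]\quad\Longrightarrow\quad\E\sup_N\|\err_{N,M_N}\|_\infty\ge\alpha x .
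\end{equation}
Granting this, let $\ell_i$ correspond to $x=4^i$ and put $\sigma^2=\sum_{i\ge1}2^{-i}\ell_i^{-2/h}1_{[0,\ell_i]}$. Then $\|\sigma^2\|_{h/2}\le1$ and $\E\sup_N\|\err_{N,M_N}\|_\infty=\infty$. Apply \eqref{eq:cw} to $(\err_{N,M_N})_{N\le N_0}$, with the maximum of the uniform norms, and let $N_0\to\infty$. It follows that $\sup_N\|\err_{N,M_N}\|_\infty=\infty$ a.s. We prove \eqref{eq:claim} in two cases.

\medskip\noindent\emph{Case 1: $M_N/N^{r(h)}$ is unbounded.} Put $m=\min\{\lfloor M_N/2\rfloor,N\}$. Since $r(h)<1$, the ratio $m/N^{r(h)}$ is also unbounded. For $N$ with $m\ge1$, take $\ell=1/N$ if $h\le4$ and $\ell=1/m$ if $h>4$. Lemma~\ref{lem:comp}, Lemma~\ref{lem:minor} with $n=1$, and \eqref{eq:norms} give
\[
\E\|\err_{N,M_N}\|_\infty\ge c\,\E|\err_{N,m}(0)|\ge c\alpha\,\ell^{-2/h}m\sqrt{\ell/N}.
\]
The right side equals $c\alpha\,m/N^{r(h)}$ if $h\le4$, and $c\alpha\,(m/N^{r(h)})^{1/2+2/h}$ if $h>4$. This proves \eqref{eq:claim}.

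\medskip\noindent\emph{Case 2: $h=4$, $\mu_k\le\bar\mu$ for some $\bar\mu\ge1$, and the supremum in \eqref{eq:test} is infinite for every $A$.} For every $B>0$ there are $j\ge0$, $n\ge2$, and $n$ indices $k\in[2^j,2^{j+1})$ with
\begin{equation}\label{eq:many}
\mu_k>B/\log n .
\end{equation}
Otherwise the $n$-th largest $\mu_k$ in each such range would be at most $B/\log n$, and the sums in \eqref{eq:test} with $A=2B$ would be at most $\sum_{n\ge1}n^{-2}$. As $\log n>B/\bar\mu$, we have $n\to\infty$ when $B\to\infty$.

Discard the $\lfloor n/2\rfloor$ smallest of these indices. Of the others keep every $d$-th, starting with the first, where the absolute constant $d$ is chosen below. This leaves $k_1<\dots<k_{n'}$ with $n'\ge n/(2d)$. Choose $N_i\in[2^{k_i-1},2^{k_i})$ with $M_{N_i}=m_{k_i}$, and put $\ell=\bar\mu^{-1/2}2^{-2^j}$. For large $B$,
\[
m_{k_i}\ell\le1,\qquad N_i\ell\ge\bar\mu^{-1/2}2^{n/2-2}\ge1 .
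\]
Let $K_i$ be the restriction of $K_0^{N_i,m_{k_i}}$ to $[0,\ell]^2$, and let $\hat K_i=K_i/\|K_i\|_\HS$. By \eqref{eq:norms} and \eqref{eq:many},
\[
\|K_i\|_\HS^2\ge\frac{c\,m_{k_i}^2\ell}{N_i}\ge\frac{c\,\ell B}{\log n},\qquad\|\hat K_i\|_\op^2\le\frac C{N_i\ell}\le C\bar\mu^{1/2}2^{-n/2}.
\]
Since $|K_i(s,u)|\le Cm_{k_i}w_{N_i}(s-u)$, H\"older's inequality gives, for $i<i'$,
\[
\langle\hat K_i,\hat K_{i'}\rangle_\HS\le C\sqrt{N_iN_{i'}}\,\|w_{N_i}\|_4\|w_{N_{i'}}\|_{4/3}\le C(N_i/N_{i'})^{1/4}\le C2^{-(d-1)/4}.
\]
Choose $d$ so that this is at most $1/2$. For large $B$, Lemma~\ref{lem:minor} applies and yields
\[
\E\max_i|\err_{N_i,M_{N_i}}(0)|\ge c\alpha\,\ell^{-1/2}\sqrt{\log(2n')}\,\sqrt{\ell B/\log n}\ge c\alpha\sqrt B .
\]
Since $B$ is arbitrarily large, \eqref{eq:claim} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) for $h=\infty$]
Let $\sigma\equiv1$ and $O=[-\pi,\pi]$. For $2\le m\le N$ put $K_t=K_t^{N,m}$ and $\hat K_t=K_t/\|K_t\|_\HS$. For $t\in[0,1]$, \eqref{eq:norms} with $\ell=1/m$ gives $\|K_t\|_\HS^2\ge cm/N$ and $\|\hat K_t\|_\op^2\le Cm/N$.

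If $z,z'\in\{s,u\}$, then $w_m(t-z)w_m(t'-z')w_N(s-u)\le w_m(t-t')$ by \eqref{eq:w}. Hence
\[
w_m^2(t-z)\,w_m^2(t'-z')\,w_N^2(s-u)\le w_m^{1/2}(t-t')\,w_m^{3/2}(t-z)\,w_N^{3/2}(s-u).
\]
Integrating in $(s,u)$, we get $\langle K_t,K_{t'}\rangle_\HS\le C(m/N)\,w_m^{1/2}(t-t')$. So there is an absolute integer $d$ such that the points $t_i=id/m$, $0\le i\le m/d$, satisfy $\langle\hat K_{t_i},\hat K_{t_{i'}}\rangle_\HS\le1/2$ for $i\ne i'$. Lemma~\ref{lem:minor} now gives, for a small absolute constant $c_0$,
\begin{equation}\label{eq:BMlow}
\E\|\err_{N,m}\|_\infty\ge c\sqrt{m\log m/N}\qquad\text{whenever }2\le m\le c_0N/\log N .
\end{equation}

If $(M_N)$ is not $\infty$-admissible, there is $\theta\in(0,c_0]$ with $M_N\ge2\theta N/\log N$ along a subsequence. Take $m=\lfloor\theta N/\log N\rfloor$. By Lemma~\ref{lem:comp} and \eqref{eq:BMlow}, $\E\|\err_{N,M_N}\|_\infty\ge c\sqrt\theta$ for large $N$ in the subsequence. Then \eqref{eq:cw} gives
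\[
\liminf_{N\to\infty}\Pb\bigl(\|\err_{N,M_N}\|_\infty\le\eps\bigr)\le C\theta^{-1/4}\sqrt\eps\qquad\text{for all }\eps>0 .
\]
This excludes convergence in probability. By Fatou's lemma, the event of convergence to zero is null.
\end{proof}

\begin{remark}
By \eqref{eq:BMlow}, the rate in \eqref{eq:rate} has the right order when $M$ grows like $N^r$ with $0<r<1$. Uniform consistency was originally stated with $M=N$ \cite[Corollary 3.5(ii)]{MM09}. Part (ii) shows that the two frequencies have to be separated, even for Brownian motion.
\end{remark}

\section{Discrete observation}\label{sec:disc}
Let $\nu^n$ be deterministic partitions of $[-\pi,\pi]$ with mesh $\rho(n)$, and let $\cut^n(s)$ be the last point of $\nu^n$ not exceeding $s$. The estimator $\trigb_{n,N,M}$ is defined as in Section~\ref{sec:coeff}, with $\frac1{2\pi}\int e^{-\imath l\cut^n(s)}dH_s$ in place of $\four[dH](l)$. Given positive integers $N_n,M_n$, put $L_n=\min\{N_n,1/\rho(n)\}$. The next result improves \cite[Theorem 13 and Corollary 14]{ET}.

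\begin{theorem}\label{thm:disc}
Let Assumption~\ref{ass} hold, and let $\sum_nL_n^{-A}<\infty$ for some $A>0$. Then $\|\trigb_{n,N_n,M_n}-\trig_{M_n}[v]\|_\infty\to0$ a.s.\ in each of the following cases:
\begin{enumerate}
\item[(i)] $h<\infty$ and $M_n=O(L_n^r)$ for some $r<r(h)$;
\item[(ii)] $h=\infty$, $N_n\rho(n)=O(1)$ and $M_n=o(N_n/\log N_n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume $\|\sigma\|_h\le1$ and omit the index $n$ from $N,M,L,\rho,\cut$. Eventually $M\le L$. As in Lemma~\ref{lem:rep},
\[
\trigb_{n,N,M}(t)-\trig_M[v](t)=2\II\bigl(K_t^{N,M}(\cut s,\cut u);\sigma\bigr)+\frac1{2\pi}\int_{-\pi}^\pi\bigl(F_M(t-\cut s)-F_M(t-s)\bigr)v_s\,ds .
\]
A shift of the argument by at most $\rho$ changes $w_M$ and $w_L$ by a factor of at most $2$. By \eqref{eq:ker}, the last term is therefore bounded by $C\rho M^2\|w_M^2\|_{b/2}\le C\rho M^{1+2/h}$. This tends to zero in both cases; for finite $h$, note that $r(h)(1+2/h)<1$. The same observation shows that the kernels in the first term are of type $(L,M)$.

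In case (i), Proposition~\ref{prop:moment} with $a=h$ bounds the $\Lp p$-norm of the supremum of the first term by $CL^{-\eps}$, where $\eps>0$ does not depend on $p$. Take $p\eps\ge A$ and sum the $p$-th moments over $n$.

In case (ii), a trigonometric polynomial $f$ of degree at most $2N$ satisfies
\[
\|f\circ\cut\|_2\le\|f\|_2+\rho\|f'\|_2\le(1+2N\rho)\|f\|_2 .
\]
So \eqref{eq:parseval} holds for $f^\pm\circ\cut$ with a larger constant, and the proof of Proposition~\ref{prop:bdd} applies to the first term. Take $x=(A+1)\log N$ and use the Borel--Cantelli lemma.
\end{proof}

\begin{remark}
Neither the exponent $r(h)$ nor the condition $M=o(N/\log N)$ can be improved. To see this, take $N_n=n$ and the coefficient $\sigma$ of Theorem~\ref{thm:main}(ii). Choose $\rho(n)\le1/n$ so small that the expected uniform distance between the discrete and continuous estimators is at most $2^{-n}$. We do not decide the endpoint $r=r(h)$ for general partitions.
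\end{remark}

\section{Continuous observation of a c\`adl\`ag path}\label{sec:jumps}
Suppose now that we observe $\mathsf P=H+J$, where $J$ is any process with c\`adl\`ag paths of finite variation. It may contain a drift and infinitely many jumps, and it need not be adapted or integrable. Let $\trigb_{N,M}[\mathsf P]$ be the estimator computed from $\mathsf P$. The maximal function
\[
J^\sharp(t)=\sup_{0<x\le\pi}\frac1x\int_{\{|t-s|_\circ\le x\}}|dJ_s|
\]
is finite for almost every $t$, by the Hardy--Littlewood inequality. For a bounded drift plus finitely many jumps, it is bounded on compact subsets of $(-\pi,\pi)$ that contain no jump time.

\begin{theorem}\label{thm:jumps}
Let Assumption~\ref{ass} hold, and let $M_N\to\infty$ with $M_N\le N$. Almost surely:
\begin{enumerate}
\item[(i)] $\frac{2\pi}{M_N}\trigb_{N,M_N}[\mathsf P](t)\to(\Delta J_t)^2$ for every $t\in(-\pi,\pi)$.
\item[(ii)] If $(M_N)$ is $h$-admissible, then $\trigb_{N,M_N}[\mathsf P]-\trig_{M_N}[v]\to0$ uniformly on every set on which $J^\sharp$ is bounded. In particular, $\trigb_{N,M_N}[\mathsf P](t)\to v_t$ for almost every $t$.
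\end{enumerate}
\end{theorem}
\begin{proof}
Assume $\|\sigma\|_h\le1$, and write $M=M_N$ and $K_t=K_t^{N,M}$. Let $\phi_N(u)=\frac1{2\pi}\int D_{2N}(u-s)\,dH_s$. By BDG, $\|\phi_N(u)\|_{\Lp p}\le C\|D_{2N}\|_b\le CN^{1-1/b}$ for all $p\ge2$. Thus \eqref{eq:nik} and the Borel--Cantelli lemma give $\|\phi_N\|_\infty=O(N^{1-1/(2b)})$ a.s. Since $K_t(s,\cdot)$ is a trigonometric polynomial of degree at most $2N$,
\begin{equation}\label{eq:jumps}
\trigb_{N,M}[\mathsf P](t)=\trigb_{N,M}(t)+2\iint K_t(s,u)\phi_N(u)\,du\,dJ_s+\iint K_t\,dJ\,dJ .
\end{equation}
From \eqref{eq:w} and the inequalities $w_N\le w_M$ and $w_N\le w_M\,(w_N+M/N)$, we get
\[
|K_t(s,u)|\le CMw_M(t-s)\min\Bigl\{w_M(t-u),\ w_N(s-u)+\frac MNw_M(t-u)\Bigr\}.
\]
Put $\psi(t)=M\int w_M(t-s)|dJ_s|$. The last two terms of \eqref{eq:jumps} are then bounded, respectively, by
\begin{equation}\label{eq:cross}
C\,\frac{\log(2N)}N\,\|\phi_N\|_\infty\,\psi(t)\qquad\text{and}\qquad\frac{C\psi(t)^2}M .
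\end{equation}
Integration over the level sets of $w_M$ gives $\psi(t)\le J^\sharp(t)\log(1+\pi M)$. Part (ii) now follows from Theorem~\ref{thm:main} and Lebesgue's theorem on almost everywhere convergence of Fej\'er means.

For (i), multiply \eqref{eq:jumps} by $2\pi/M$. The first term tends to zero by Theorem~\ref{thm:coeff}, because
\[
M^{-1}\|\trigb_{N,M}\|_\infty\le C\|w_M^2\|_{b/2}+\max_{|q|\le N}|\mathsf R_N(q)| .
\]
The second tends to zero by \eqref{eq:cross}, since $\psi\le M\int|dJ|$. Finally, $\frac{2\pi}MK_t(s,u)\to1_{\{s=u=t\}}$ boundedly, so the third tends to $(\Delta J_t)^2$.
\end{proof}

\begin{remark}
The recovery of squared jumps by rescaling is due to \cite[Corollary 22]{ET}. For jumps of finite variation, part (i) removes the moment conditions imposed there and allows every order up to $N$. Part (ii) recovers $v$ with the Bohr convolution unchanged; for an approach through different, jump-robust coefficients, see \cite{CT}. Jumps of infinite variation are not covered here.
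\end{remark}

\appendix
\section{Comparison of Fej\'er sums}
\begin{lemma}\label{lem:comp}
For a complex sequence $(a_q)$ put $f_M(t)=\sum_{|q|\le M}(1-|q|/M)a_qe^{\imath qt}$. If $1\le m\le M/2$, then $\|f_m\|_\infty\le C\|f_M\|_\infty$ with an absolute constant $C$.
\end{lemma}
\begin{proof}
We have $f_m=\frac1{2\pi}G*f_M$, where $G$ has Fourier coefficients $g_q=(1-|q|/m)/(1-|q|/M)$ for $|q|\le m$ and $g_q=0$ otherwise. These satisfy $0\le g_q\le1$ and $|g_{q+1}-g_q|\le2/m$. Since $w_m^{-2}(x)\le C(1+m^2|1-e^{\imath x}|^2)$, Parseval's identity gives $\|G/w_m\|_2^2\le Cm$. Hence $\|G\|_1\le\|G/w_m\|_2\|w_m\|_2\le C$.
\end{proof}

\section{Auxiliary estimates}
The first lemma is the usual dyadic maximal inequality, with a threshold added; compare \cite{Mor}.

\begin{lemma}\label{lem:max}
Let $X_0,\dots,X_{2^k-1}$ be random elements of a normed space, and put $S_I=\sum_{l\in I}X_l$. Let $\lambda\ge0$, $p\ge1$ and $\gamma>1/p$. If $\|(\|S_I\|-\lambda|I|^{1/2})^+\|_{\Lp p}\le B|I|^\gamma$ for every interval $I$, then
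\[
\Bigl\|\Bigl(\max_{N<2^k}\|S_{\{0,\dots,N\}}\|-4\lambda2^{k/2}\Bigr)^+\Bigr\|_{\Lp p}\le CB\,2^{k\gamma}.
\]
\end{lemma}
\begin{proof}
Each set $\{0,\dots,N\}$ is a disjoint union of dyadic intervals of distinct lengths, and $\sum_{i\le k}2^{i/2}\le4\cdot2^{k/2}$. So the positive part on the left is at most $\sum_{i=0}^k\max_I(\|S_I\|-\lambda2^{i/2})^+$, where $I$ runs over the $2^{k-i}$ dyadic intervals of length $2^i$. Its norm is at most $B\sum_{i\le k}2^{(k-i)/p}2^{i\gamma}\le CB2^{k\gamma}$.
\end{proof}

The next proof is the method of mixtures \cite{PKL}, used with a real and with an imaginary parameter.

\begin{lemma}\label{lem:mix}
Let $Z$ be the terminal value of a continuous $\mathbb R^d$-valued martingale starting at zero, and let $V$ be its terminal bracket matrix. Suppose that $\|V\|_\op\le\beta$ and $\tr V\le T$ a.s., for constants $\beta,T>0$. For $0<x<T/\beta$,
\[
\Pb\Bigl(\bigl||Z|^2-\tr V\bigr|>5\sqrt{\beta Tx}\Bigr)\le2e^{-x}.
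\]
\end{lemma}
\begin{proof}
Let $\theta$ be real with $|\theta|\beta<1$. The bracket is bounded, so for every $g\in\mathbb R^d$,
\[
\E\exp\bigl(\sqrt\theta\,g^\top Z-\tfrac\theta2g^\top Vg\bigr)=1,
\]
where $\sqrt\theta$ is imaginary if $\theta<0$. Integrate in $g$ against the standard Gaussian measure. Fubini's theorem applies because the integrand is positive for $\theta>0$, and has modulus at most $e^{|\theta|\beta|g|^2/2}$ for $\theta<0$. We obtain
\[
\E\Bigl[\det(\mathrm{Id}+\theta V)^{-1/2}\exp\bigl(\tfrac\theta2Z^\top(\mathrm{Id}+\theta V)^{-1}Z\bigr)\Bigr]=1 .
\]
For either sign of $\theta$, we have $\log\det(\mathrm{Id}+\theta V)\le\theta\tr V$, and $\theta/(1+\theta y)\ge\theta/(1+\theta\beta)$ for $0\le y\le\beta$. Therefore
\[
\E\exp\Bigl(\frac\theta2\Bigl(\frac{|Z|^2}{1+\theta\beta}-\tr V\Bigr)\Bigr)\le1 .
\]
Use this for $\theta=\sqrt{x/(\beta T)}$ and for $-\theta$. By Markov's inequality, with probability at least $1-2e^{-x}$,
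\[
(1-\theta\beta)(\tr V-2x/\theta)\le|Z|^2\le(1+\theta\beta)(\tr V+2x/\theta).
\]
On this event $||Z|^2-\tr V|\le\theta\beta T+4x/\theta=5\sqrt{\beta Tx}$.
\end{proof}

The last lemma is the form of Sudakov minoration for chaos that we need; compare \cite{Tal}.

\begin{lemma}\label{lem:minor}
Let $\sigma\in L^2$ be deterministic, with $\sigma^2\ge\alpha$ a.e.\ on an interval $O$. Take $n\ge1$ triples $(N_i,\bar M_i,t_i)$. Let $K_i$ be the restriction of $K_{t_i}^{N_i,\bar M_i}$ to $O\times O$, and put $\hat K_i=K_i/\|K_i\|_\HS$. Suppose that
\[
\langle\hat K_i,\hat K_{i'}\rangle_\HS\le\tfrac12\quad(i\ne i'),\qquad128\,\|\hat K_i\|_\op^2\log n\le1\quad(1\le i\le n).
\]
Then, with an absolute constant $c$,
\[
\E\max_i|\err_{N_i,\bar M_i}(t_i)|\ge c\,\alpha\sqrt{\log(2n)}\,\min_i\|K_i\|_\HS .
\]
\end{lemma}
\begin{proof}
We may take $H_{-\pi}=0$. Let $(H',W')$ be an independent copy of $(H,W)$. The Gaussian processes $H^\pm=(H\pm H')/\sqrt2$ have the law of $H$, and for a symmetric kernel $K$,
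\[
2\iint K\,dH\,dH'=\iint K\,dH^+dH^+-\iint K\,dH^-dH^- .
\]
Since $\trig_M[v]$ is deterministic, Lemma~\ref{lem:rep} gives
\[
\E\max_i|\err_{N_i,\bar M_i}(t_i)|\ge\E\max_i\Bigl|\iint K_{t_i}^{N_i,\bar M_i}dH\,dH'\Bigr| .
\]
In law, $H$ is the sum of $\sqrt\alpha\int1_O\,dW$ and an independent centered Gaussian process, and likewise for $H'$. By Jensen's inequality, the right side is at least
\[
\alpha\min_i\|K_i\|_\HS\ \E\max_i|X_i|,\qquad X_i=\iint_{O\times O}\hat K_i\,dW\,dW' .
\]
If $n=1$, then $\E X_1^2=1$ and $\E X_1^4\le9$, so H\"older's inequality gives $\E|X_1|\ge1/3$.

Let $n\ge2$. Given $W'$, the vector $(X_i)$ is centered Gaussian. For $i\ne i'$, the conditional variance $Q$ of $X_i-X_{i'}$ has the law of $\sum_l\lambda_l^2g_l^2$, where the $\lambda_l$ are the eigenvalues of $\hat K_i-\hat K_{i'}$ and the $g_l$ are independent standard normal variables. The hypotheses give $\sum_l\lambda_l^2\ge1$ and $\lambda_l^2\le\beta:=1/(32\log n)$. Since $\log(1+y)\ge y/2$ on $[0,1]$,
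\[
\Pb(Q\le\tfrac14)\le e^{1/(8\beta)}\,\E e^{-Q/(2\beta)}=e^{1/(8\beta)}\prod_l(1+\lambda_l^2/\beta)^{-1/2}\le e^{-1/(8\beta)}=n^{-4}.
\]
So with probability at least $1/2$ all these conditional variances exceed $1/4$. On that event, apply \eqref{eq:sud} conditionally on $W'$.
\end{proof}

\end{document}
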